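# HJ-Slalom: Almost-Polynomial Hardness of Certifying a Faster Dubins Evader Against Many Pursuers

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Hamilton–Jacobi (HJ) reachability methods may decline to certify a safe state, in the hope that only marginal states are lost. We show that this hope fails, in the worst case, for a standard benchmark. One Dubins car evades $N$ identical, strictly slower Dubins cars in the empty plane. Speeds, turn rates and horizon are fixed, and the capture radius $r\ge N^{-O(1)}$ is part of the input.

Call a state $K$-safe if the evader can keep distance $Kr$ even after every pursuer is copied $K$ times, the pursuers turn $K$ times faster, and the evader turns $K$ times more slowly. For every $\eta\in(0,1)$, we prove that distinguishing unsafe states from $K$-safe states is NP-hard for $K=\lceil 2^{(\log N)^{1-\eta}}\rceil$. For fixed circuits that combine small-coalition values by monotone operations and must work for every sub-team, we prove an unconditional size bound of $2^{N^c}$, even for $K=\lceil N^c\rceil$.

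Polynomial slack does suffice. On a finite horizon, the classical forward-reachable-set test certifies every state that keeps distance $2r$ from $O(r^{-3})$ copies of each pursuer.

## 1 Introduction

A safety certificate asserts that a controller can keep a system out of a failure set whatever the other agents do. HJ reachability supplies such certificates through the value of a differential game, whose sublevel set is the backward reachable tube [17]. With $N+1$ planar vehicles, this value is a function of $3(N+1)$ variables and cannot be stored on a grid.

Molu, Renganathan and Cho [18] replace the grid by Gaussian sampling. Their largest joint example has fourteen Dubins pursuers and one evader, and they treat larger populations by aggregating low-dimensional values. Their certificate may answer "undetermined", and their aim is a method that escapes the curse of agent cardinality.

The option to abstain changes the computational question. Hardness of computing the exact value would not threaten such a method, because the difficult states might all lie near the boundary of the tube. What matters is *how safe a state must be before an efficient method can certify it*.

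> **Central Contribution: The Price of Scalable Certification.** Suppose that the evader is faster than its pursuers. Unless P = NP, every sound polynomial-time test fails to certify some states that are safe by an almost polynomial factor in clearance, in the number of pursuers, and in both turn rates at once. For monotone aggregation schemes of subexponential size (Definition 2.3), the factor is polynomial and no complexity assumption is needed.

**Relation to scalable HJ solvers.** Sampling [18] and neural methods [4, 12] approximate the joint value. Decomposition methods combine the values of smaller games, and are justified under structural conditions [13] or for few vehicles [8]. Forward-reachable-set methods treat everything the other agents might do as a moving obstacle [2]. This last approach is sound and fast, but it lets one pursuer be in many places at once. We bound how much of that conservatism can be removed.

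**Relation to hardness results for pursuit.** Reif and Tate [21] proved EXPTIME-hardness of pursuit among polyhedral obstacles in three dimensions. Canny and Reif [6] encoded hard problems in moving obstacles. The closest inapproximability results we know are those of Abel et al. [1] for the critical speed ratio in pursuit–escape games. They obtain a factor of two for one escaper and an unbounded factor for several. In all these works the environment is part of the input. Here there is one evader and no environment, and the instance is encoded in the initial states of identical cars.

**Connections to ML.** Our bounds apply to learned value functions regardless of training cost. In our safe instances, a simple efficient controller achieves the stated clearance. The difficulty lies in verifying that controller.

**Contributions.** We give (i) a gap-preserving transformation of constraint systems into the Dubins game (Proposition 2.5); (ii) almost-polynomial NP-hardness (Theorem 2.7); (iii) an unconditional bound for monotone schemes (Theorem 2.8); and (iv) a polynomial upper bound on the slack required (Theorem 2.9).

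Section 2 states these results, Section 3 applies them to HJ solvers, and Section 4 concludes. Appendices A–C contain the proofs, and Appendix D lists the limitations.

## 2 Transformation of Constraint Systems into Pursuit Games

**Definition 2.1 (The Game).** Identify the plane with $\mathbb C$. The evader $0$ and the pursuers $i=1,\dots,N$ obey

$$
\dot p_0=a_e e^{\mathrm i\theta_0},\quad \dot\theta_0=\omega_e u,\qquad
\dot p_i=a_p e^{\mathrm i\theta_i},\quad \dot\theta_i=\omega_p w_i,
$$

with measurable controls $|u|,|w_i|\le1$. Pursuers do not obstruct one another. The guaranteed miss distance from the joint state $x$ is

$$
V(x)=\inf_\beta\ \sup_u\ \inf_{0\le t\le T}\ \min_{i\ge1}|p_i(t)-p_0(t)|,
$$

where $w=\beta[u]$ ranges over nonanticipative strategies. The state is *unsafe* if $V(x)\le r$. A test is *sound* if it accepts no unsafe state.

**Definition 2.2 ($K$-Safety).** Let $V_{m,K}$ be the value after three changes: each pursuer is replaced by $m$ independently controlled copies, $\omega_p$ becomes $K\omega_p$, and $\omega_e$ becomes $\omega_e/K$. The state is *$K$-safe* if $V_{K,K}(x)\ge Kr$.

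Each change favors the pursuers. Hence $K$-safety implies $K'$-safety for $K'\le K$, and a $2$-safe state is not unsafe.

**Definition 2.3 (Monotone Scheme).** Fix the initial states and $r$. A *monotone scheme of width $R$* is a circuit whose argument is the sub-team $I\subseteq\{1,\dots,N\}$ of pursuers that are present.

- An input gate is any nonincreasing real function of $I$ that depends on the presence of at most $R$ pursuers.
- Every other gate applies an arbitrary nondecreasing real function to two earlier gates.

The scheme accepts $I$ when its output is positive. The circuit may depend arbitrarily on the initial states and on $r$, but not on $I$.

The inputs may include exact or viscous values of small coalitions, evaluated at any times and states. The gates can form minima, maxima, sample averages, and log-sum-exp with a fixed coefficient of either sign.

**Assumption 2.4.** The rational parameters $a_e>a_p>0$ and $\omega_e,\omega_p>0$, and the horizon $T\in(0,\infty]$, are fixed. Constants $C$ and $c$ may depend on them.

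### 2.1 A Gap-Preserving Reduction

A constraint system has $n$ constraints, each involving at most $D$ variables over an alphabet $\Sigma$ with $|\Sigma|\ge2$. A *tuple* is a constraint together with values for its variables. An assignment $\xi$ induces a set $X_\xi$ of $n$ tuples. For a set $Y$ of allowed tuples, put

$$
\operatorname{val}(Y)=\max_\xi |X_\xi\cap Y|/n.
$$

**Proposition 2.5 (Reduction).** *Under Assumption 2.4 there is a constant $C$ with the following property. Given a constraint system and an integer $K\ge2$ with $CK^2\le n$, one can compute in time $(n|\Sigma|^D)^{O(1)}$ a rational state and a rational radius $r$, and tag some of the pursuers with one tuple each.*

*For any $Y$, let $I(Y)$ consist of the untagged pursuers and those whose tag lies in $Y$. Then $r\ge |I(Y)|^{-C}$, and:*

1. *If $\operatorname{val}(Y)=1$, then $I(Y)$ is unsafe. The pursuers succeed with constant controls.*
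2. *If $\operatorname{val}(Y)\le(CK^2)^{-(D+1)}$, then $I(Y)$ is $K$-safe. The evader succeeds with a polynomial-time rule that observes the pursuers' motion once.*

**Remark 2.6 (Mechanism).** A pursuer with relative heading $\arccos(a_p/a_e)$ has no first-order influence on its miss distance. Its steering changes only the time of closest approach. Such pursuers form walls, whatever they try to do.

The walls confine the evader to oscillating tracks. These tracks can share a narrow opening while staying separated in velocity. Pursuers at a slightly different heading then choose which openings to close.

### 2.2 Complexity Guarantees

**Theorem 2.7 (Almost-Polynomial Hardness).** *Let Assumption 2.4 hold and fix $\eta\in(0,1)$. Given a rational state with $N$ pursuers and a rational $r\ge N^{-C}$, it is NP-hard to distinguish unsafe states from $K$-safe states, where*

$$
K=\big\lceil 2^{(\log N)^{1-\eta}}\big\rceil.
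$$

**Theorem 2.8 (Unconditional Bound for Monotone Schemes).** *Under Assumption 2.4 there is $c>0$ such that, for infinitely many $N$, some state with $N$ pursuers and some $r\ge N^{-C}$ have the following property. Any monotone scheme of width at most $N^c$ that rejects all unsafe sub-teams and accepts all $\lceil N^c\rceil$-safe sub-teams has at least $2^{N^c}$ gates.*

**Theorem 2.9 (Polynomial Slack Suffices).** *Fix any positive rational speeds and turn rates, and a finite rational horizon. For $r\le1$ there is a sound test that accepts whenever*

$$
V_{m,1}(x)\ge2r,\qquad m=\lceil Cr^{-3}\rceil.
$$

*Its running time is polynomial in $1/r$ and the input length. It is a monotone scheme of width one and size $N\,r^{-O(1)}$.*

**Remark 2.10 (Sharpness).** The test in Theorem 2.9 is the forward-reachable-set test. For $r\ge N^{-C}$ it loses a polynomial factor in the number of pursuers. By Theorem 2.8, this loss is optimal up to the exponent among monotone schemes of polynomial size and width at most $N^c$.

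The sliding-scale conjecture [5] asserts NP-hardness with constant arity, polynomial alphabet and inverse-polynomial soundness. If it holds, Proposition 2.5 gives Theorem 2.7 with $K=\lceil N^c\rceil$ as well.

## 3 Consequences for HJ Solvers

Let $\mathcal H(x,p)=\max_u\min_w\langle p,f(x,u,w)\rangle$, where $f$ is the joint dynamics. With $t$ the time to go, let $v^\delta$ be the spatially Lipschitz viscosity solution of

$$
v^\delta_t=\min\{0,\mathcal H(x,Dv^\delta)\}+\tfrac\delta2\Delta v^\delta,
\qquad v^\delta(0,x)=\min_i|p_i-p_0|-r.
$$

For finite $T$, the inviscid solution satisfies $v^0(T,\cdot)=V-r$ [17].

**Corollary 3.1 (Limits of Certification).** *Let Assumption 2.4 hold, with $K$ and $r$ as in Theorem 2.7.*

1. *If a sound polynomial-time test accepts all $K$-safe states, then P = NP. A bounded-error randomized test gives NP $\subseteq$ BPP. A polynomial-size circuit family gives NP $\subseteq$ P/poly.*
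2. *If a sound proof system has polynomial-length, polynomial-time checkable safety proofs for all $K$-safe states, then NP = coNP.*
3. *Let $T<\infty$. Suppose that a bounded-error algorithm computes $v^\delta(T,x)$ within $\varepsilon$, in time polynomial in $1/\varepsilon$, $1/\delta$ and the input length. Then NP $\subseteq$ BPP.*

Part 1 covers ReLU networks of polynomial size and bit length. Part 2 places no limit on the effort spent finding a certificate.

**The multi-pursuer benchmark.** The faster-evader experiment of [18] has $a_e=2$, $a_p=1$ and unit turn rates, so it satisfies Assumption 2.4. The wall pursuers then travel at $60^\circ$ to the evader. The capture radius enters $v^\delta$ only as an additive constant, so Part 3 applies to that benchmark's value function as $N$ grows. The sample bound in [18] is exponential in $1/\delta$. Unless NP $\subseteq$ BPP, no change of sampler gives a cost jointly polynomial in $N$, $1/\varepsilon$ and $1/\delta$.

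## 4 Conclusion

Unless P = NP, allowing a certificate to abstain does not remove the curse of agent cardinality for a faster Dubins evader. Hardness persists for states that are safe by an almost polynomial factor. For monotone aggregation, a polynomial loss is both unavoidable and achievable. The optimal exponent, and the corresponding question for equally fast cars, are not settled here.

# Appendices

## A Linearization of the Game

Rescale length and time so that $a_e=\omega_e=1$, and write $a=a_p<1$ and $\omega=\omega_p$. Linearization about a collision course is standard in guidance theory [15]. We need a version that is uniform over all controls.

A *slalom* has a duration $S\ge1$, an acceleration bound $A\ge1$ and a time step $\Delta\le1$. Pursuer $i$ has an encounter time $s_i\in[\Delta,S]$, an offset $|z_i(0)|\le AS^2$, and an authority $\chi_i\in[0,a\omega A]$. All data are rational. The motion is

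$$
y''=Au,\qquad z_i''=\chi_iw_i,\qquad y(0)=y'(0)=z_i'(0)=0.
$$

The *miss* of pursuer $i$ is $m_i=|y(s_i)-z_i(s_i)|$. Its *forecast* at time $s\le s_i$ is $z_i(s)+(s_i-s)z_i'(s)$.

**Lemma A.1 (Realization by Cars).** *Let $h\in(0,\Delta]$ be rational and $K\ge1$ an integer. For a sufficiently large integer constant $C_0$, put*

$$
\lambda=\frac{h}{C_0AK^2S^3},\qquad \tau=\lambda S,\qquad \varrho=\frac{\lambda^2}{A}.
$$

*Then $2\tau\le T$. Identify times by $t=\lambda s$. One can compute in polynomial time a rational Dubins state such that, for all controls $|u|\le1$ and $|w_i|\le K$,*

$$
\varrho\big(\sqrt{1-a^2}\,m_i-h\big)\le\min_{0\le t\le2\tau}|p_i(t)-p_0(t)|\le\varrho(m_i+h).\tag{A.1}
$$

*If $u=0$ after time $\tau$, all evader–pursuer distances exceed $\varrho$ after time $2\tau$. Each forecast can be computed within $h$ from the current Dubins state.*

*Proof.* **Step 1: Initial states.** Start the evader at $0$ with heading $0$. The function

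$$
\rho(\alpha)=\frac{a\omega(\cos\alpha-a)}{1-a\cos\alpha}
$$

increases from $0$ to $a\omega$ as $\cos\alpha$ increases from $a$ to $1$. Give pursuer $i$ a heading $\alpha$ with $\rho(\alpha)=\chi_i/A$. With $\nu=1-ae^{\mathrm i\alpha}$ and $t_i=\lambda s_i$, place it at $\nu t_i+\mathrm i\varrho z_i(0)$. Round these data within $\tau^3$.

**Step 2: Expansion.** Let $U$ and $W$ be the second primitives of $u$ and $w_i$ in the variable $t$, with zero initial data. Since $|e^{\mathrm i\theta}-1-\mathrm i\theta|\le\theta^2/2$, on $[0,2\tau]$ we have

$$
p_0-p_i=\nu(t-t_i)+E(t),\qquad
E=\mathrm i\big(U-\varrho z_i(0)-a\omega e^{\mathrm i\alpha}W\big)+O(K^2\tau^3).
$$

The dynamics also give $|E|\le CK\tau^2$ and $|E'|\le CK\tau$.

Now $\operatorname{Re}\nu=1-a\cos\alpha$ and $\operatorname{Re}(\bar\nu e^{\mathrm i\alpha})=\cos\alpha-a$. So the component of $E(t_i)$ normal to $\nu$ is

$$
\mu\varrho\,\big(y(s_i)-z_i(s_i)\big)+O(K^2\tau^3),\qquad \mu=\operatorname{Re}\nu/|\nu|.
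$$

The identity $(\operatorname{Re}\nu)^2-(1-a^2)|\nu|^2=a^2(\cos\alpha-a)^2$ shows that $\sqrt{1-a^2}\le\mu\le1$.

**Step 3: Closest approach.** Since $|\nu|\ge1-a$, the component of $p_0-p_i$ along $\nu$ vanishes within $CK\tau^2$ of $t_i$. The distance is also minimized within $CK\tau^2$ of $t_i$. This window lies in $[0,2\tau]$, because $CK\tau^2\le\lambda\Delta$.

Across the window, the normal component changes by $O(K^2\tau^3)$. The minimum distance is therefore $\mu\varrho m_i+O(K^2\tau^3)$. As $K^2\tau^3=\varrho h/C_0$, this proves (A.1).

**Step 4: Remaining claims.** At time $2\tau$,

$$
\operatorname{Re}(p_0-p_i)\ge(1-a)\tau-CK\tau^2>\varrho.
$$

If $u=0$ after $\tau$, this quantity keeps increasing at rate at least $\cos\tau-a>0$.

Finally, the pursuer's change of heading determines $W'$. Its lateral displacement is $a\omega W+O(K^2\tau^3)$. Since $z_i=z_i(0)+\rho(\alpha)W/\varrho$, these data determine the forecast within $h$. ∎

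## B Construction of the Slalom

Put $k=\lceil3K/\sqrt{1-a^2}\rceil$ and $K_0=kK$. Take $C$ in Proposition 2.5 large enough that $CK^2\ge10K_0$. Then $4K_0\le n$, and in case 2 we have $\operatorname{val}(Y)\le1/(10K_0^{D+1})$.

### B.1 Routes and Lists

Choose a prime $P$ between $n|\Sigma|^D$ and twice that number. Index the tuples by distinct elements of $\mathbb Z_P$. Put $Q=P^2$ and identify $\Sigma$ with a subset of $\{1,\dots,Q\}$.

We construct $Q$ *routes* and a sequence of *stages*, each with its own *teams*. A *literal* is a pair $(j,b)$ of a team and a label in $\{1,\dots,Q\}$. Each route has $D+1$ literals in each stage, with repetitions allowed.

Suppose that each team $j$ holds a list $\Lambda_j$ of labels, which is empty if the team is absent. A stage *blocks* a route if $b\in\Lambda_j$ for all of that route's literals $(j,b)$ in the stage.

The routes are the pairs $(d_0,d_1)\in\mathbb Z_P^2$, numbered $1,\dots,Q$. There are two kinds of stage.

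- **Main stages** $t=1,\dots,L$, where $L=\lceil4K_0P/n\rceil\le P$. Each has one team per variable and one *switch team* per element of $\mathbb Z_P$. A switch team is present exactly when its index is a tuple in $Y$. Route $(d_0,d_1)$ uses the index $d_0+td_1$. Its literals are that index's switch team with label $1$ and, if the index is a tuple, the tuple's variable–value pairs.
- **Final stages**, $\lfloor Q/(4K_0)\rfloor$ in number. Each has a single team $j$, and all literals of route $d$ equal $(j,d)$.

**Lemma B.1 (Blocking Gap).** *In case 1 of Proposition 2.5, lists of size at most one can block every route. In case 2, any lists of size at most $K_0$ leave some route unblocked in every stage.*

*Proof.* In case 1, choose $\xi$ with $X_\xi\subseteq Y$. Give each variable team its value under $\xi$, and each present switch team the label $1$.

For a uniformly random route, the indices $d_0+td_1$ are uniform and pairwise independent. Let $Z$ count the main stages that block it. Then $\mathbb EZ=Ln/P\ge4K_0$ and $\operatorname{Var}Z\le\mathbb EZ$. By Chebyshev's inequality, at most $Q/(4K_0)$ routes have $Z=0$. The final stages block these, one each.

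In case 2, fix a main stage. As in the usual list-decoding argument [11], give each variable an independent uniform value from $\Lambda_j\cap\Sigma$, or an arbitrary value if this set is empty. A tuple contained in the lists is selected with probability at least $K_0^{-D}$. Hence at most $K_0^Dn\operatorname{val}(Y)$ allowed tuples are contained in the lists.

Since $Ln/P\le5K_0$, the main stages together block at most a fraction $5K_0^{D+1}\operatorname{val}(Y)\le1/2$ of the routes. The final stages block at most a quarter. ∎

### B.2 Tracks and Walls

Suppose that there are $q$ teams, counting absent ones, and $q'$ stages. Put

$$
S_1=1+2q+2q',\qquad S_0=2K(Q+1)S_1,\qquad S=S_0+S_1,
$$

$$
\chi=\frac1{20KS^2},\qquad g=2K\chi S_1^2.
$$

These choices give

$$
(Q+1)g\le\tfrac12\chi S_0^2,\qquad \tfrac12K\chi S^2=\tfrac1{40},\qquad \tfrac12K\chi S_1^2=\tfrac g4.\tag{B.1}
$$

Define *slits* $e_b=bg$ for $1\le b\le Q$, and a *bypass* $e_0=1/20$. Any two of these points are at least $g$ apart.

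**Tracks.** A *move* from $\ell$ to $\ell'$ is the curve $\ell+(\ell'-\ell)(1-\cos\pi s)/2$ on a unit interval. Put $\ell_d=(D+2)d$.

For each route $d$ and each $i\in\{1,\dots,D+1\}$, we define a track $\gamma_{d,i}$ on $[0,S]$. It vanishes until $S_0$ and then moves to $\ell_d$. In each stage it does the following.

1. It moves from $\ell_d$ to $\ell_d+i$.
2. For each team $j$ of the stage in turn, it spends a *block* of two time units on the curve
$$
(\ell_d+i)\cos\pi s+e\sin^2\pi s,\qquad 0\le s\le2,
$$
in local time. Here $e=e_b$ if the route's $i$th literal in this stage is $(j,b)$. If that literal belongs to another team, $e=e_0$.
3. It moves back to $\ell_d$.

Let $s_j$ be the time half a unit into team $j$'s block. At that time every track is at its slit or at the bypass. Between stages, all tracks of a route have the same position and zero velocity.

There are $M=(D+1)Q$ tracks. They are $C^1$ and piecewise smooth, with $|\gamma''|\le11(D+2)(Q+1)$. Set

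$$
A=11K(D+2)(Q+1)\lceil1/(a\omega)\rceil,\qquad \sigma=g/10.
$$

Thus $|\gamma''|\le A/K$. Let $1/\Delta$ be the least even integer that is at least $4A(M+1)/\sigma$. Put $H=\sigma\Delta/8$ and $h=H/k$.

**Pursuers.** The multiples of $\Delta$ in $(0,S]$ are *wall times*. They include every $s_j$. There are two kinds of pursuer.

- **Posts** have authority zero. For each wall time $s$, there is a post with encounter time $s$ at every $z\in h\mathbb Z\cap[-AS^2,AS^2]$ whose distance from all track positions $\gamma(s)$ is at least $H$.
- **Team members** have authority $\chi$ and offset zero. Team $j$ has $k$ members, all with encounter time $s_j$.

Members of a switch team are tagged with its tuple, and are omitted if its index is not a tuple. All other pursuers are untagged.

**Lemma B.2 (Walls Enforce a Route).** *Suppose that $y(0)=y'(0)=0$, that $|y''|\le A$, and that $y$ misses every post by more than $h$. Then $y$ is within $2H$ of some track at every wall time. Moreover, there is a route $d$ such that, in each stage, a single track $\gamma_{d,i}$ satisfies $|y-\gamma_{d,i}|\le\sigma$ throughout the blocks of that stage.*

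*Proof.* **Step 1: Wall times.** We have $|y|\le AS^2/2$. If $y$ were more than $2H$ from every track at a wall time, the nearest multiple of $h$ would be a post. This proves the first claim.

**Step 2: Position and velocity.** Any $s\in[0,S]$ lies in a subinterval of length $(M+1)\Delta$ that contains $M+1$ wall times. At two of these, $y$ is within $2H$ of the same track $\gamma$. The mean value theorem and $|y''-\gamma''|\le2A$ give, throughout the subinterval,

$$
|y'-\gamma'|\le\frac{4H}\Delta+2A(M+1)\Delta\le\sigma,\qquad
|y-\gamma|\le2H+(M+1)\Delta\sigma\le\sigma.
$$

So at every time, $y$ is *close* to some track, meaning within $\sigma$ in both position and velocity.

**Step 3: Separation.** Use the norm $(y^2+y'^2/\pi^2)^{1/2}$ on position–velocity pairs. During blocks, distinct tracks have amplitudes that differ by a nonzero integer. Their distance is therefore at least $1-\sqrt2/20$. During moves after time $S_0+1$, tracks of different routes are at least $1$ apart. Both bounds exceed $4\sigma$.

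For each route, consider the times in $[S_0+1,S]$ at which $y$ is close to one of its tracks. These sets are closed and disjoint, and they cover the interval. By connectedness only one is nonempty. The same argument, applied to individual tracks over the blocks of one stage, completes the proof. ∎

### B.3 Proof of Proposition 2.5

Apply Lemma A.1 and set $r=2\varrho h$. All parameters and their reciprocals are polynomial in $n|\Sigma|^D$, and so is the number of pursuers. There are at least $S/\Delta$ posts, and $1/r$ is bounded by a fixed power of $S/\Delta$. Hence $r\ge|I(Y)|^{-C}$.

**Case 1.** Take the lists from Lemma B.1. If $\Lambda_j=\{b\}$, send the members of team $j$ to the positions

$$
e_b-H+(2l-1)h,\qquad l=1,\dots,k,
$$

at time $s_j$. By (B.1), constant controls of size at most one achieve this. All other pursuers use $w=0$.

Suppose that some evader control makes every miss exceed $h$. Lemma B.2 gives a route $d$. Choose a stage that blocks $d$. The track followed in this stage has a literal $(j,b)$ with $\Lambda_j=\{b\}$.

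Thus $|y(s_j)-e_b|\le\sigma$. Also, $y(s_j)$ is within $2H$ of one of $e_0,\dots,e_Q$. Since $\sigma+2H<g$, that point is $e_b$.

Every point within $H$ of $e_b$ is within $h$ of a team member. Every point at distance between $H$ and $2H$ from $e_b$ is within $h$ of a post, namely the next multiple of $h$ outward. This is a contradiction. So some miss is at most $h$, and (A.1) gives $V\le r$.

**Case 2.** Now $|u|\le1/K$ and $|w_i|\le K$, and each present team has $kK=K_0$ members. Fix a pursuer strategy. The evader uses $u=0$ until $S_0$. By nonanticipativity, the pursuers' motion up to then does not depend on its later control.

At time $S_0$ the evader estimates each team member's forecast within $h$. It adds the label of the nearest slit to that team's list. By (B.1), the member's position at its encounter time is within $g/4+h$ of the estimate. Its distance from every unlisted slit is therefore at least $g/4-h\ge H$. Its distance from the bypass is at least $1/40\ge H$.

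The lists have size at most $K_0$. By Lemma B.1, some route has an unlisted literal in every stage, and the evader finds one by enumeration. It follows the corresponding tracks of that route, switching between stages, and then goes straight. This is admissible because $|\gamma''|\le A/K$.

The evader misses every team member by at least $H$. The same holds for every copy of every post, since posts have authority zero. By (A.1), all distances up to time $2\tau$ are at least

$$
\varrho h\big(k\sqrt{1-a^2}-1\big)\ge2K\varrho h=Kr.
$$

Later distances exceed $\varrho\ge\varrho H\ge Kr$. Hence the state is $K$-safe. ∎

## C Complexity Bounds

### C.1 Proof of Theorem 2.7

We use the following theorem of Dinur, Fischer, Kindler, Raz and Safra [10]. For every $b\in(0,1)$ there is a constant $D$ such that it is NP-hard to distinguish $\operatorname{val}(Y)=1$ from $\operatorname{val}(Y)\le2^{-\Omega((\log n)^b)}$, for systems of $n$ constraints of arity at most $D$ over an alphabet of size $2^{O((\log n)^b)}$.

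Take $b=1-\eta/2$. Apply Proposition 2.5 with $K=\lfloor2^{c(\log n)^b}\rfloor$, where $c>0$ is small in terms of $\eta$. Output the sub-team $I(Y)$. The reduction takes polynomial time, so $N\le n^{O(1)}$. For large $n$, this gives $K\ge\lceil2^{(\log N)^{1-\eta}}\rceil$. ∎

### C.2 Proof of Theorem 2.8

We adapt Razborov's approximation method [20], using spread families as in [3, 7] and treating real gates in the spirit of [16, 19]. Regarding the allowed tuples as monotone inputs follows [14].

**Step 1: A sparse system.** Let $R$ be a large integer. Take two sets of $R^{10}$ variables and an alphabet of size $R^{28}$. Choose $n=R^{12}$ constraints independently, each on one uniformly random variable from each set.

The probability that some $l\le2R$ constraints involve at most $l/2$ variables is at most

$$
\sum_{l\ge1}n^l(2R^{10})^{l/2}R^{-18l}=\sum_{l\ge1}(\sqrt2/R)^l<1.
$$

Fix a system for which this does not occur. For a uniformly random assignment $\xi$ and any set $W$ of $l\le2R$ tuples, we then have

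$$
\Pr(W\subseteq X_\xi)\le R^{-14l}.\tag{C.1}
$$

Apply Proposition 2.5 with $D=2$ and $K$ a small constant multiple of $R^{1/6}$. Then $I(Y)$ is $K$-safe whenever $\operatorname{val}(Y)\le3/R$.

Suppose that a scheme of width $R$ with fewer than $2^R$ gates rejects all unsafe sub-teams and accepts all $K$-safe ones. Negate every gate value. Each gate becomes a nondecreasing function $f(Y)$, and each input gate depends on at most $R$ tuples. The output satisfies

$$
f_{\rm out}(Y)<0\le f_{\rm out}(X_\xi)\quad\text{for all }\xi\text{ and all }Y\text{ with }\operatorname{val}(Y)\le3/R.\tag{C.2}
$$

**Step 2: Spread families.** Put $\kappa=2R^{13}$. Call a nonempty family of sets of size at most $2R$ *spread* if every set $B$ is contained in at most a fraction $\kappa^{-|B|}$ of its members.

Choose each tuple independently with probability $p=R^{-12}$. Let $Z$ be the average, over members $W$ of a spread family, of $p^{-|W|}\mathbf 1[\text{all of }W\text{ is chosen}]$. Then $\mathbb EZ=1$, and

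$$
\mathbb EZ^2=\mathbb E_{W,W'}\,p^{-|W\cap W'|}
\le\mathbb E_W\sum_{B\subseteq W}(p\kappa)^{-|B|}
\le\Big(1+\frac1{2R}\Big)^{2R}\le e.
$$

So some member is chosen with probability at least $1/e$. A random set of density $1/R$ stochastically dominates the union of $R^{11}$ independent trials. It therefore contains a member with probability at least $1-(1-1/e)^{R^{11}}$.

**Step 3: Small witnesses.** We process the gates in order, recording some spread families and discarding some assignments. For each gate $f$ and each surviving $\xi$, we construct $W(f,\xi)\subseteq X_\xi$ of size at most $R$ such that

$$
f\big(Y\cup W(f,\xi)\big)\ge f(X_\xi)\tag{C.3}
$$

whenever $Y$ contains a member of every recorded family.

At an input gate, intersect $X_\xi$ with the tuples on which the gate depends. At an internal gate, start with the union of the witnesses for its two predecessors. This union has size at most $2R$ and satisfies (C.3) by monotonicity.

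Suppose that, for some $l>R$, the family $\mathcal W$ of distinct current witnesses of size $l$ has more than $\kappa^l$ members. Choose a largest set $B$ that is contained in more than $\kappa^{l-|B|}$ of them. The empty set qualifies, and necessarily $|B|<l$. By maximality, the family

$$
\{W\setminus B:\ B\subseteq W\in\mathcal W\}
$$

is spread. Record it. Among the surviving $\xi$ with $B\subseteq W(f,\xi)\in\mathcal W$, take one that minimizes $f(X_\xi)$, and replace its witness by $B$.

This preserves (C.3). Indeed, $Y\cup B$ contains the old witness of one of these assignments, say $\xi'$. Hence

$$
f(Y\cup B)\ge f(X_{\xi'})\ge f(X_\xi).
$$

Each replacement shrinks a witness, so the process stops after at most $2R|\Sigma|^{2R^{10}}$ replacements. Now discard the assignments whose witness still has size greater than $R$. By (C.1), the fraction of all assignments discarded at this gate is at most

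$$
\sum_{l>R}\kappa^lR^{-14l}\le2^{-R}.
$$

**Step 4: Contradiction.** There are fewer than $2^R$ gates, so some $\xi$ survives. The number of recorded families and the number of assignments are both $\exp(O(R^{10}\log R))$. The construction did not depend on $Y$.

Take $Y$ random with density $1/R$. By Step 2, with probability tending to one it contains a member of every recorded family. By Chernoff's bound, a given assignment satisfies more than $2n/R$ constraints with probability at most $e^{-R^{11}/3}$. So $\operatorname{val}(Y)\le2/R$ also holds with probability tending to one.

Fix $Y$ with both properties. Then $\operatorname{val}(Y\cup W(f_{\rm out},\xi))\le2/R+R/n\le3/R$, and (C.3) contradicts (C.2).

Since $R\le N\le R^{O(1)}$, the theorem follows for sufficiently small $c$. ∎

### C.3 Proof of Theorem 2.9

**Step 1: Lattice cars.** Divide $[0,T]$ into equal steps of length $\Delta t$. Given a control $u$, define $\tilde u\in\{\pm1\}$ on each step as the sign of $\int_0^t(u-\tilde u)$ at the start of that step. By induction, this integral stays within $2\Delta t$ of zero. The two trajectories therefore differ by $O(\Delta t)$.

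Under such controls the headings lie on a lattice. A step's displacement depends only on the heading and the sign. Round each displacement to $(\Delta t)^2\mathbb Z^2$, at a total cost of $O(\Delta t)$. This gives a layered graph of size $(\Delta t)^{-O(1)}$ for each car.

Take $\Delta t$ to be a small constant multiple of $r$. Then every trajectory is matched by a lattice path, and conversely, with error at most $r/10$ throughout each step.

**Step 2: The test.** Accept if some lattice path of the evader stays, at every step, more than $3r/2$ from all lattice positions that any pursuer can occupy at that step. Acceptance gives a control with clearance at least $3r/2-r/5>r$, so the test is sound.

The test is a max–min recursion over the evader's graph. For each node and pursuer, its input is the clearance minus $3r/2$, capped at $1$, and equal to $1$ if the pursuer is absent. This is a monotone scheme of width one and of the stated size.

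**Step 3: Rejected states.** For each pursuer and each step, choose an $r/10$-net among its lattice positions. Send one copy toward each net point along a matching trajectory. There are $O(r^{-1})$ steps and $O(r^{-2})$ points per net, so $m=O(r^{-3})$ copies suffice.

If the test rejects, every evader trajectory comes within $3r/2+3r/10<2r$ of some copy. Hence $V_{m,1}<2r$. ∎

### C.4 Proof of Corollary 3.1

Part 1 follows from Theorem 2.7. The reduction sends satisfiable instances to unsafe states and unsatisfiable instances to $K$-safe states. Safety proofs would therefore certify unsatisfiability, which gives Part 2.

For Part 3, the initial datum is $\sqrt2$-Lipschitz, and

$$
|\mathcal H(x,p)-\mathcal H(x',p)|\le a_e|p|\,|x-x'|.
$$

Use the standard doubling-of-variables proof of the vanishing-viscosity estimate [9], with penalty $\sqrt2e^{a_et}(|x-x'|^2+N\delta)^{1/2}$. The time derivative of the penalty absorbs the difference of the Hamiltonians. Its Laplacian in $x$ is $O(\sqrt{N/\delta})$. Hence

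$$
|v^\delta-v^0|\le C\sqrt{N\delta}\quad\text{on }[0,T].
$$

Take $\varepsilon=r/8$ and $\delta=r^2/(64C^2N)$. The algorithm then computes $V$ within $r/4$ in polynomial time. This separates $V\le r$ from $V\ge Kr$. ∎

## D Limitations

(i) *Dynamics.* The lower bounds use a strictly faster evader and exactly constant speeds. The slack in Definition 2.2 does not include speed.

(ii) *Scale.* In the hard instances the capture radius is polynomially smaller than the turning radius, and pursuers may overlap. On a finite horizon, Theorem 2.9 shows that a large gap requires a small radius. The exponents are not optimized.

(iii) *Worst case.* The bounds are asymptotic and concern constructed states. They make no claim about typical states or about a fixed team of fourteen pursuers.

(iv) *Scope of the unconditional bound.* Theorem 2.8 does not cover circuits that change with the sub-team, or non-monotone steps such as the coefficient update of [18]. These fall under Theorem 2.7, whose gap is almost polynomial and whose consequences rest on complexity assumptions.
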